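# Reallocation-Proof Rules and the Minimal Immunity That Characterizes the Shapley Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** Basteck and Huettner (2023) propose to characterize the Shapley value by symmetry, efficiency, the null player property, and two conditions against coalitional manipulation: reallocation-proofness and weak coalitional monotonicity. For $n\ge3$ players, we determine all reallocation-proof rules, assuming no other axiom, on domains that include the unrestricted, superadditive, convex, and balanced games. This corrects and strengthens their theorem. Their five axioms leave exactly one free parameter, on games whose grand coalition has worth zero. If additive games are solved in the obvious way, uniqueness is restored, efficiency and the null player property can be dropped, and monotonicity can be replaced by a bound on the gains of a single coalition. On the unrestricted domain, we find exactly which coalitions must be unable to manipulate: $n$ conditions suffice, and fewer never do. For continuous rules on convex domains, we give a necessary and sufficient condition for the characterization to hold.

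## 1 Introduction

The Shapley value is used to divide joint costs (Shubik, 1962), to decompose the fit of a regression (Huettner and Sunder, 2012), and to explain predictions (Lundberg and Lee, 2017). The underlying game is often assembled from figures that interested parties supply. It therefore matters whether a group can raise its payoff by presenting these figures differently.

Basteck and Huettner (2023) study two safeguards. *Reallocation-proofness* denies a coalition any gain from reattributing worth among its subcoalitions while the contributions of outsiders stay fixed. *Weak coalitional monotonicity* (Zhou, 1991) denies it any gain from understating its own worth. Their main result, Theorem 2 of that paper, asserts that these safeguards, together with symmetry, efficiency, and the null player property, single out the Shapley value on the unrestricted and the superadditive domain, unless there are exactly two players.

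We show that this statement needs a correction when the grand coalition has worth zero, and that the corrected statement follows from much less. Our results are the following.

- **All reallocation-proof rules (Theorem 1).** Each such rule consists of a common payment, an additive transform of the Shapley value, and bilateral transfers. Symmetry removes the transfers. Neither efficiency nor continuity is assumed.
- **A corrected and stronger characterization (Theorem 2).** The five axioms above define a one-parameter family. The Shapley value is the only symmetric and reallocation-proof rule that pays stand-alone worths in additive games and bounds the gain of *one* coalition from small understatements.
- **The coalitions that matter (Theorem 3).** Impose the two safeguards on arbitrary lists of proper coalitions. On the unrestricted domain, the corrected characterization survives if and only if the list for monotonicity is nonempty and the list for reallocation omits at most one coalition of size $n-1$.
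- **The domains that work (Theorem 4).** For continuous rules on a large class of convex domains, the five axioms characterize the Shapley value if and only if that value can be unbounded while the worth and the dividend of the grand coalition are fixed. They do so for nonnegative games, but not for monotone games.

Theorem 1 is a counterpart, for coalitional games, of the description of reallocation-proof rules for claims problems by Ju, Miyagawa, and Sakai (2007). The idea of extracting Cauchy's equation from reallocations appears there, and for games in Casajus and Huettner (2014) and Basteck and Huettner (2023). We also adapt the inductions of Young (1985) and Pintér (2015). The main new step is to solve the equation at every game and to identify what its solution can depend on.

Section 2 gives an example and the definitions. Section 3 states the results, and Section 4 relates them to characterizations based on monotonicity. Section 5 concludes. Proofs and counterexamples are in the appendix.

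## 2 Problem formulation

### 2.1 Example with three players

Three divisions of a firm earn $1$, $-1$, and $0$, with no synergies. The Shapley value pays them these amounts. Now consider the rule that pays nothing to anyone when the firm breaks even, and otherwise pays the Shapley value. It is efficient and symmetric, and null players get zero. A manipulation by one or two divisions never changes the firm's total, so it cannot move the game from one regime to the other, and it is unprofitable in both. Thus this rule satisfies all five axioms, although it pays $(0,0,0)$ here.

A second rule illustrates the role of monotonicity. Let $\delta$ be the three-way synergy, that is, the dividend of the grand coalition. Start from equal division and add $1+\delta$ times the difference between the Shapley value and equal division. This rule is reallocation-proof. Suppose the divisions earn $-s$, $s+3$, and $0$, again without synergies, so that the first receives $-s$. If it understates its stand-alone worth by one unit, all other worths being fixed, then $\delta=-1$ and it receives $1$. Its gain $s+1$ is unbounded. This suggests that any bound on gains will exclude such rules, provided the domain contains sufficiently unequal games.

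### 2.2 Basic definitions

Throughout, $N=\{1,\dots,n\}$ with $n\ge3$. A game is a map $v:2^N\to\mathbb R$ with $v(\varnothing)=0$. A rule $\varphi$ on a domain $\mathbb V$ of games assigns a vector $\varphi(v)\in\mathbb R^N$ to each $v\in\mathbb V$. For a payoff vector $x$ we write $x_M=\sum_{i\in M}x_i$, and we often omit braces around singletons. A coalition $M$ is *proper* if $\varnothing\ne M\ne N$.

For nonempty $T$, the unanimity game $u_T$ equals $1$ on the supersets of $T$ and $0$ elsewhere. The game $e_T$ equals $1$ on $T$ and $0$ elsewhere. The *dividends* of $v$ are the coefficients in $v=\sum_T d^v(T)u_T$. A game is *additive* if only singletons have nonzero dividends. The Shapley value and the equal division value are
$$\mathrm{Sh}_i(v)=\sum_{T\ni i}\frac{d^v(T)}{|T|},\qquad \mathrm{ED}_i(v)=\frac{v(N)}n .$$

Let $\mathcal T=\{T:2\le|T|\le n-1\}$. We describe a game by
$$c=v(N),\qquad \delta=d^v(N),\qquad y=\mathrm{Sh}(v)-\mathrm{ED}(v),\qquad z=(d^v(T))_{T\in\mathcal T}.\tag{1}$$
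The subvector $z^i$ lists the coordinates $z_T$ with $i\in T$, and $z^{ij}$ lists those with $i,j\in T$.

A domain is *rich* if it contains the zero game and is closed under adding additive games and nonnegative multiples of unanimity games. The unrestricted domain is rich. So are the domains of superadditive, convex, balanced, and totally balanced games.

All axioms refer only to games in $\mathbb V$.

**Efficiency, E.** $\varphi_N(v)=v(N)$.

**Symmetry, S.** If $v(S\cup i)=v(S\cup j)$ for all $S\subseteq N\setminus\{i,j\}$, then $\varphi_i(v)=\varphi_j(v)$.

**Null player, N.** If $v(S\cup i)=v(S)$ for all $S\subseteq N\setminus i$, then $\varphi_i(v)=0$.

**Dummy player, D.** If $v(S\cup i)=v(S)+v(i)$ for all $S\subseteq N\setminus i$, then $\varphi_i(v)=v(i)$.

**Inessential games, I.** If $v$ is additive, then $\varphi_i(v)=v(i)$ for all $i$.

Axiom **D** implies both **N** and **I**.

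### 2.3 Axioms of immunity, one coalition at a time

**Reallocation-proofness for $M$, $\mathbf R_M$.** If $v(M)=w(M)$ and every player outside $M$ is null in $v-w$, then $\varphi_M(v)=\varphi_M(w)$.

Basteck and Huettner write the second premise in the equivalent form $v(S\cup T)-v(S)=w(S\cup T)-w(S)$ for $S\subseteq M$ and $T\subseteq N\setminus M$. Their conclusion is an inequality, which becomes an equality on exchanging $v$ and $w$.

**Weak coalitional monotonicity for $M$, $\mathbf W_M$.** $\varphi_M(v)\le\varphi_M(v+te_M)$ for all $v$ and all $t>0$.

Their axioms **R** and **W** require $\mathbf R_M$ and $\mathbf W_M$, respectively, for every nonempty $M\subseteq N$, including $M=N$. The next condition weakens $\mathbf W_M$ by allowing understatement to be profitable.

**Bounded gains for $M$, $\mathbf B_M$.** There is a constant $\kappa$ such that $\varphi_M(v)\le\varphi_M(v+te_M)+\kappa$ for all $v$ and all $0<t\le1$.

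## 3 Little immunity is needed to single out the Shapley value

### 3.1 All reallocation-proof rules

A function $A:\mathbb R\to\mathbb R$ is *additive* if $A(s+t)=A(s)+A(t)$. It need not be linear.

**Theorem 1.** *Let $\mathbb V$ be rich.*

*(a) A rule satisfies **R** if and only if it has the form*
$$\varphi_i(v)=g(c)+A_{c,\delta}(y_i)+\sum_{j\ne i}b_{ij}(c,\delta,z^{ij}),\tag{2}$$
*where $g$ and the $b_{ij}$ are real functions, $b_{ij}=-b_{ji}$, and each $A_{c,\delta}$ is additive.*

*(b) A rule satisfies **S** and **R** if and only if it has the form*
$$\varphi_i(v)=g(c)+A_{c,\delta}(y_i)\tag{3}$$
*with each $A_{c,\delta}$ additive.*

Under symmetry and reallocation-proofness, a player's payoff therefore depends on three numbers only: that player's Shapley value, and the worth and the dividend of the grand coalition.

### 3.2 The characterization

For $\alpha\ge0$, define
$$\mathrm{Sh}^{\alpha}(v)=\begin{cases}\mathrm{Sh}(v),&v(N)\ne0,\\ \alpha\,\mathrm{Sh}(v),&v(N)=0.\end{cases}$$

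**Theorem 2.** *Let $\mathbb V$ be rich, and fix any one proper coalition $M$.*

*(a) A rule satisfies **S**, **R**, and $\mathbf W_M$ if and only if $\varphi_i(v)=g(c)+\alpha(c)y_i$ for some functions $g:\mathbb R\to\mathbb R$ and $\alpha:\mathbb R\to[0,\infty)$.*

*(b) A rule satisfies **S**, **N**, **E**, **R**, and $\mathbf W_M$ if and only if it equals $\mathrm{Sh}^\alpha$ for some $\alpha\ge0$. All these rules satisfy **W**.*

*(c) The Shapley value is the only rule that satisfies **S**, **I**, **R**, and $\mathbf B_M$.*

Part (b) gives the exact solution set of the axioms of Basteck and Huettner. Their conclusion is right whenever $v(N)\ne0$, and it then needs monotonicity for one coalition only. The exception enters in Claim 6 of their proof, where a slope is computed from the additive game $(\mu,\dots,\mu)$. That game carries no information when $\mu=0$.

Part (c) has no exception and does not assume efficiency. It says that any other rule satisfying **S**, **I**, and **R** offers *every* proper coalition arbitrarily large gains from understatements of at most one unit. For a different way to dispense with efficiency, see Casajus (2014).

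### 3.3 Which coalitions must be unable to manipulate

Let $\mathcal R$ and $\mathcal W$ be families of proper coalitions. Call a rule *$(\mathcal R,\mathcal W)$-immune* if it satisfies $\mathbf R_M$ for all $M\in\mathcal R$ and $\mathbf W_M$ for all $M\in\mathcal W$. The conditions for $M=N$ can be left out here, since they follow from efficiency.

**Theorem 3.** *On the unrestricted domain, the following are equivalent.*

*(i) Every $(\mathcal R,\mathcal W)$-immune rule satisfying **S**, **N**, and **E** agrees with the Shapley value on all games with $v(N)\ne0$.*

*(ii) The Shapley value is the only $(\mathcal R,\mathcal W)$-immune rule satisfying **S**, **D**, and **E**.*

*(iii) $\mathcal W$ is nonempty, and $\mathcal R$ contains at least $n-1$ of the $n$ coalitions $N\setminus i$.*

Every minimal sufficient list thus has exactly $n$ conditions. That efficiency reduces **R** to the $n$ coalitions $N\setminus i$ is implicit in Lemma 2 of Basteck and Huettner. Theorem 3 shows that one of these coalitions can be exempted as well. If two are exempted, the characterization fails even when all other conditions are kept.

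### 3.4 Which domains support the characterization

Rich domains contain games with very negative worths, which many applications exclude. Call a domain *regular* if it is convex, has nonempty interior in the space of all games, is closed under relabeling the players, and contains $v(N)u_{\{1\}}$ whenever it contains $v$. The last requirement ensures that the null player property applies at every level of $v(N)$. A *slice* of a domain is the set of its games with given $c$ and $\delta$.

**Theorem 4.** *Let $\mathbb V$ be regular. The Shapley value is the only continuous rule satisfying **S**, **N**, **E**, **W**, and **R** if and only if it is unbounded on some slice of $\mathbb V$. In that case, **W** can be replaced by $\mathbf W_M$ for any one proper coalition $M$.*

The domain of nonnegative games passes this test, because the games $t(e_{\{1\}}+e_{\{1,2\}})$, $t>0$, all have $c=\delta=0$. The monotone games, the nonnegative superadditive games, and the nonnegative convex games also form regular domains. They fail the test, since $0\le\mathrm{Sh}_i(v)\le v(N)$ on each of them.

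## 4 Comparison to characterizations based on monotonicity

Young (1985) characterizes the Shapley value by efficiency, symmetry, and marginality, which lets a payoff depend only on the player's own marginal contributions. Reallocation-proofness also lets it depend on $v(N)$. Theorem 1 measures this relaxation exactly: for efficient and symmetric rules, it adds the freedom to choose the functions $A_{c,\delta}$. Monotonicity is not the only way to remove that freedom.

**Corollary 1.** *Let $\mathbb V$ be rich.*

*(a) A rule satisfying **S**, **I**, and **R** agrees with the Shapley value on every game with $d^v(N)=0$, and hence on every game with a dummy player.*

*(b) If all games in $\mathbb V$ are superadditive, the Shapley value is the only rule satisfying **S**, **E**, **R**, and $\varphi_i(v)\ge v(i)$ for all $v$ and $i$.*

We next consider two stronger monotonicity axioms. *Coalitional monotonicity* requires $\varphi_i(v+te_M)\ge\varphi_i(v)$ for all $M\subseteq N$, $i\in M$, and $t>0$. *Weak monotonicity* (van den Brink, Funaki, and Ju, 2013) requires that a player's payoff not fall when $v(N)$ and all of that player's marginal contributions weakly rise.

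**Corollary 2.** *Let $\mathbb V$ be rich, and let $\varphi$ satisfy **S** and **E**.*

*(a) The rule satisfies **R** and coalitional monotonicity if and only if $\varphi=\alpha\mathrm{Sh}+(1-\alpha)\mathrm{ED}$ for a constant $\alpha\ge0$.*

*(b) The rule satisfies weak monotonicity if and only if it has this form with $0\le\alpha\le1$.*

Adding **N** to part (a) forces $\alpha=1$. So the theorem of Basteck and Huettner holds without exception if **W** is strengthened to coalitional monotonicity, a variant they mention in a footnote. On the unrestricted domain, part (b) is the theorem of Casajus and Huettner (2014). Basteck and Huettner leave open how to adapt its proof to superadditive games. Corollary 2 establishes the result there and on every other rich domain.

## 5 Concluding remarks

The two safeguards play very unequal roles. Reallocation-proofness already makes the Shapley value the only individual statistic that a symmetric rule can use. Monotonicity serves only to make payoffs linear in that statistic, with a nonnegative slope that ignores the dividend of the grand coalition. One coalition suffices for this when the domain allows large inequalities. On monotone games, all coalitions together do not suffice.

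Two questions remain. Theorem 3 does not carry over unchanged to superadditive games (see Section A.4), and we do not know the minimal lists of coalitions there. Also, Theorem 4 does not describe the discontinuous rules on domains that are not rich.

## A Appendix

### A.1 Additional notation

Let $H=\{y\in\mathbb R^N:y_N=0\}$. The map (1) is a linear bijection from the space of games onto $\mathbb R^2\times H\times\mathbb R^{\mathcal T}$, because the singleton dividends are recovered from
$$d^v(i)=\frac cn+y_i-\frac\delta n-\sum_{T\in\mathcal T,\ T\ni i}\frac{z_T}{|T|}.\tag{4}$$
We identify games with their coordinates and use four facts.

**(F1)** Player $i$ is null in $v-w$ exactly when the dividends of all coalitions containing $i$ agree. By (4), the premise of $\mathbf R_{N\setminus i}$ therefore says that $v$ and $w$ agree in $(c,\delta,y_i,z^i)$. Condition $\mathbf R_N$, which follows from **E**, says that $\varphi_N$ is a function of $c$. Given $\mathbf R_N$, condition $\mathbf R_{N\setminus i}$ thus holds if and only if $\varphi_i$ is a function of $(c,\delta,y_i,z^i)$. If this is so for every $i\notin M$, then $\mathbf R_M$ holds, since a reallocation by $M$ changes neither the total payoff nor the payoff of any outsider. This is the argument of Lemma 2 in Basteck and Huettner (2023).

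**(F2)** Relabeling the players fixes $c$ and $\delta$ and permutes the coordinates of $y$ and $z$. Hence $i$ and $j$ are symmetric in $v$ if and only if $y_i=y_j$ and $z$ is invariant under the transposition $(ij)$.

**(F3)** Adding an additive game changes $(c,y)$ arbitrarily and fixes $(\delta,z)$. So membership in a rich domain depends only on $(\delta,z)$, and it is preserved when any of these coordinates is raised.

**(F4)** Let $M$ be proper, and put $\sigma=(-1)^{n-|M|}$ and $p=\binom n{|M|}^{-1}\ge2^{-n}$. The dividend of $T$ in $e_M$ is $(-1)^{|T|-|M|}$ if $T\supseteq M$, and $0$ otherwise. The game $e_M$ has $c=0$ and $\delta=\sigma$. It has $y_i=p/|M|$ for $i\in M$, and $y_i=-p/(n-|M|)$ for $i\notin M$.

An additive function that is bounded on one side on all of $\mathbb R$ is zero, since $A(ks)=kA(s)$ for integers $k$. An additive function that is bounded on one side on a nondegenerate interval is linear (Aczél, 1966, Section 2.1).

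### A.2 Proofs for rich domains

The first claim is the standard Pexider argument. The second is a version of Young's (1985) induction.

**Claim 1.** *Let $m\ge3$ and $0<r\le\infty$. Suppose $F_1,\dots,F_m:(-r,r)\to\mathbb R$ vanish at $0$, and $\sum_iF_i(s_i)=0$ whenever $\sum_is_i=0$. Then all $F_i$ equal one function $F$, and $F(s+t)=F(s)+F(t)$ whenever $s,t,s+t\in(-r,r)$. If $F$ is continuous, it is linear.*

Using two nonzero arguments gives $F_i(s)=-F_k(-s)$ for $i\ne k$. As $m\ge3$, the functions coincide and are odd. The arguments $s$, $t$, $-s-t$ then give additivity. It follows that $F(qs)=qF(s)$ for rational $q\in[-1,1]$, so a continuous $F$ is linear. ⋄

**Claim 2.** *Let $K\subseteq N$, let $\mathcal B\subseteq\mathbb R^{\mathcal T}$ be a product set, and let $z^*\in\mathcal B$ be invariant under all permutations of $K$. Suppose $h:\mathcal B\to H$ has the following properties:*

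- *$h_i$ depends only on $z^i$, and $h_i=0$ for $i\notin K$;*
- *$h_i(z)=h_j(z)$ whenever $i,j\in K$ and $z$ is invariant under $(ij)$.*

*Then $h=0$.*

We use induction on the number of $T$ with $z_T\ne z^*_T$. Let $K'$ consist of the members of $K$ who belong to every such $T$, so that $K'=K$ if $z=z^*$. For $i\in K\setminus K'$, reset a differing coordinate $z_T$ with $i\notin T$ to $z_T^*$. This leaves $h_i$ unchanged, so $h_i(z)=0$ by induction. Thus $h(z)$ vanishes outside $K'$. Transpositions within $K'$ fix both $z^*$ and $z-z^*$, so $h(z)$ is constant on $K'$. Its coordinates sum to zero, and hence $h(z)=0$. ⋄

#### A.2.1 Proof of Theorem 1

A rule of the form (2) has total payoff $ng(c)$, and $\varphi_i$ depends only on $(c,\delta,y_i,z^i)$. It satisfies **R** by (F1). A rule of the form (3) also satisfies **S**, by (F2).

Conversely, assume **R** and write the total payoff as $ng(c)$. Fix values $(c,\delta)$ that occur in $\mathbb V$. By (F3), the slice is $H\times Z$, where $Z\subseteq\mathbb R^{\mathcal T}$ is nonempty and closed under raising coordinates. By (F1),
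$$\varphi_i=g(c)+f_i(y_i,z^i),\qquad\text{with}\qquad\sum_if_i(y_i,z^i)=0 .$$
For each $z\in Z$, Claim 1 yields an additive function $A^z$ such that
$$f_i(s,z^i)-f_i(0,z^i)=A^z(s)\quad\text{for all }i\text{ and }s.$$
If two points of $Z$ differ only in the coordinate $T$, this identity for a player $i\notin T$ shows that they have the same $A^z$. Any two points of $Z$ can be raised to their coordinatewise maximum, one coordinate at a time. Hence $A^z=A_{c,\delta}$ does not depend on $z$, and
$$\varphi_i=g(c)+A_{c,\delta}(y_i)+h_i(z),$$
where $h_i(z)=f_i(0,z^i)$ and $\sum_ih_i=0$.

*Part (b).* Assume **S**. Given $z\in Z$, choose $z^*\ge z$ with all coordinates equal. The set $\prod_T\{z_T,z_T^*\}$ lies in $Z$. Symmetry at $y=0$ shows that Claim 2 applies to it with $K=N$. Thus $h(z)=0$.

*Part (a).* We must solve
$$\sum_{j>i}b_{ij}(z^{ij})-\sum_{j<i}b_{ji}(z^{ij})=h_i(z)\qquad(i\in N,\ z\in Z)\tag{5}$$
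for the values of the functions $b_{ij}$, $i<j$. Each equation is linear and has finitely many unknowns. Such a system is solvable if every finite subsystem is. Indeed, the right sides then define a linear functional on the span of the left sides, and this functional extends to the span of all unknowns. It thus suffices to solve (5) on $Z^*=\{z\in Z:z\le z^*\}$ for an arbitrary $z^*\in Z$.

We use a standard decomposition by commuting projections (see Kuo et al., 2010). For a function $f$ on $Z^*$, let $(P_if)(z)$ be its value after every coordinate $z_T$ with $i\notin T$ has been replaced by $z_T^*$. The $P_i$ are commuting linear projections, and $P_ih_i=h_i$. For $K\subseteq N$, put
$$Q_K=\prod_{i\in K}P_i\prod_{i\notin K}(\mathrm{id}-P_i).$$
Then $\sum_KQ_K=\mathrm{id}$, and $Q_Kh_i=0$ for $i\notin K$. Consequently $\sum_{j\in K}Q_Kh_j=0$. Define
$$b_{ij}=\sum_{K\supseteq\{i,j\}}\frac{Q_K(h_i-h_j)}{|K|}.$$
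These functions satisfy $b_{ij}=-b_{ji}$. Each $b_{ij}$ is fixed by $P_iP_j$, so it depends only on $z^{ij}$. Finally,
$$\sum_{j\ne i}b_{ij}=\sum_{K\ni i}\Big(Q_Kh_i-\frac1{|K|}\sum_{j\in K}Q_Kh_j\Big)=\sum_{K\ni i}Q_Kh_i=h_i .$$
This solves (5) on $Z^*$. ∎

#### A.2.2 Proof of Theorem 2

The rules listed satisfy the stated axioms by (F1), (F2), (F4), and the standard properties of the Shapley value. For the converses, assume **S**, **R**, and $\mathbf B_M$. By Theorem 1,
$$\varphi_M=|M|\,g(c)+A_{c,\delta}(y_M).$$
By (F3), the values of $\delta$ that occur in $\mathbb V$ form an interval $\Delta$, the same for every $c$.

Let $0<t\le1$ and $\delta,\delta+\sigma t\in\Delta$. If all coordinates of $z$ are large enough, then $v=(c,\delta,y,z)$ and $v+te_M$ belong to $\mathbb V$ for every $y\in H$. Since $M$ is proper, $s=y_M$ takes every real value. So $\mathbf B_M$ and (F4) give
$$A_{c,\delta}(s)-A_{c,\delta+\sigma t}(s)\le A_{c,\delta+\sigma t}(pt)+\kappa\qquad\text{for all }s\in\mathbb R.\tag{6}$$
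The left side is additive in $s$ and bounded above, so it vanishes. Hence $A_{c,\delta}=A_c$ is independent of $\delta$. Now (6) says that $A_c\ge-\kappa$ on $(0,p]$. Therefore $A_c(s)=\alpha(c)s$ for some number $\alpha(c)$.

*Part (a).* Under $\mathbf W_M$ we may take $\kappa=0$, which gives $\alpha(c)\ge0$.

*Part (b).* Efficiency gives $g(c)=c/n$. In $cu_{\{1\}}$, player $2$ is null and receives $(1-\alpha(c))c/n$. Thus $\alpha(c)=1$ for $c\ne0$, and $\varphi=\mathrm{Sh}^{\alpha(0)}$.

*Part (c).* Additive games realize every pair $(c,y)$. So **I** gives $g(c)+\alpha(c)y_i=c/n+y_i$ identically, and $\varphi=\mathrm{Sh}$. ∎

#### A.2.3 Proof of Theorem 3

Examples 1 and 2 in Section A.4 show that both (i) and (ii) fail when (iii) fails. Now assume (iii), and label the players so that $N\setminus j\in\mathcal R$ for all $j\ne1$. Let $\varphi$ be an immune rule that satisfies **S** and **E**.

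Fix $c$ throughout. Put $\eta=z_{N\setminus1}$ and $\theta=(\delta,\eta)$. Note that $\eta$ is a coordinate of $z^j$ for every $j\ne1$.

**Claim 3.** *For each $\theta$ there is a function $F_\theta:\mathbb R\to\mathbb R$ such that*
$$\varphi_j=\frac cn+F_\theta(y_j)\quad\text{for all }j\ne1,\qquad F_\theta(-2s)=-2F_\theta(s)\quad\text{for all }s.\tag{7}$$

Fix $\theta$ and consider only games with this value of $\theta$. By (F1), $\varphi_j=c/n+f_j(y_j,z^j)$ for $j\ne1$. If $k\ne1$ and $z$ is invariant under $\tau=(1k)$, then **S** and **E**, applied at $y_1=y_k$, give
$$2f_k(y_k,z^k)+\sum_{j\ne1,k}f_j(y_j,z^j)=0\quad\text{whenever}\quad2y_k+\sum_{j\ne1,k}y_j=0.\tag{8}$$

*The case $n=3$.* Suppress $\eta$ and write $f_j(y_j,z_{\{1,j\}})$. For $k=2$, invariance means $z_{\{1,3\}}=\eta$. So (8) reads $2f_2(s,r)+f_3(-2s,\eta)=0$ for all $s$ and $r$. Hence $f_2$ does not depend on its second argument, and likewise for $f_3$. Symmetry between players $2$ and $3$ gives $f_2=f_3$. This proves (7).

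*The case $n\ge4$.* Apply Claim 1 to (8), in the $n-1$ variables $2y_k$ and $y_j$, $j\ne1,k$. For each $\tau$-invariant $z$, we obtain an additive $A^z$ with
$$f_j(s,z^j)-f_j(0,z^j)=A^z(s)\quad\text{for all }j\ne1.\tag{9}$$
For $j=k$, this uses $A^z(2s)=2A^z(s)$.

Let $T\in\mathcal T$ differ from $N\setminus1$ and $N\setminus k$. Some player $j\ne1$ lies outside $T\cup\tau T$: either $T$ misses a player outside $\{1,k\}$, or $T=N\setminus\{1,k\}$ and we take $j=k$. By (9), changing the common value $z_T=z_{\tau T}$ does not change $A^z$. The two remaining coordinates equal $\eta$. So $A^z$ is the function $A$ belonging to the constant vector $(\eta,\dots,\eta)$, and by (9) this function is the same for every $k$.

Every subvector $z^k$ extends to a $\tau$-invariant vector. It follows that
$$\psi_i=\varphi_i-\frac cn-A(y_i)$$
depends only on $z^i$ for each $i\ne1$. Since $\sum_i\psi_i=0$, the whole vector $\psi$ depends only on $z$. By **S**, $\psi_i(z)=\psi_j(z)$ whenever $z$ is invariant under $(ij)$.

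Following Pintér (2015), we enlarge a class of symmetric players one member at a time. We claim that $\psi(z)=0$ whenever $z$ is invariant under the permutations of a set $K\ni1$, and we use downward induction on $|K|$. The case $K=N$ is immediate. Otherwise, take any $k\notin K$ and set
$$z'_T=\begin{cases}z_{(T\setminus i)\cup k}\ \text{ for any }i\in T\cap K,&\text{if }k\notin T\text{ and }T\cap K\ne\varnothing,\\ z_T,&\text{otherwise.}\end{cases}$$
By the invariance of $z$, this is well defined, and $z'_T$ depends only on $T\setminus(K\cup k)$ and $|T\cap(K\cup k)|$. So $z'$ is invariant under the permutations of $K\cup k$. Moreover $z'^k=z^k$, and in particular $\eta$ is unchanged. By induction, $\psi_k(z)=\psi_k(z')=0$.

Thus $\psi(z)$ vanishes outside $K$, is constant on $K$, and sums to zero. So $\psi(z)=0$, which completes the induction. Taking $K=\{1\}$ gives (7) with $F_\theta=A$. ⋄

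**Claim 4.** *Every $F_\theta$ is nondecreasing. If $F_{(0,\eta)}$ is the identity for every $\eta$, then every $F_\theta$ is the identity.*

Choose $M\in\mathcal W$. If $1\notin M$, put $K=M$ and $w=e_M$. If $1\in M$, put $K=N\setminus M$ and $w=-e_M$. In both cases, $\mathbf W_M$ and **E** give $\varphi_K(v+tw)\ge\varphi_K(v)$ for $t>0$.

By (F4), adding $w$ fixes $c$ and raises each $y_j$, $j\in K$, by $\gamma=p/|K|>0$. It changes $\theta$ by a vector $q$ whose first coordinate is $\pm1$. Since $1\notin K$, we may take $y_j=s$ for all $j\in K$. Then (7) yields
$$F_{\theta+tq}(s+\gamma t)\ge F_\theta(s)\qquad\text{for all }\theta,\ s,\text{ and }t>0.$$
Replace $s$ by $\lambda s$ and divide by $\lambda$, first for $\lambda=4^m$ and then for $\lambda=-2\cdot4^m$, where $m\ge0$ is an integer. Both values are powers of $-2$, and the second reverses the inequality. Using (7) and shifting $s$, we obtain
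$$F_\theta(s-\varepsilon)\le F_{\theta+tq}(s)\le F_\theta(s+\varepsilon/2),\qquad\varepsilon=\gamma t\,4^{-m}.\tag{10}$$
As $t>0$ is arbitrary, $F_\theta$ is nondecreasing.

If $F_\theta$ is the identity, letting $m\to\infty$ in (10) shows that $F_{\theta+tq}$ is the identity. Conversely, if $F_{\theta+tq}$ is the identity, (10) gives $s-\varepsilon/2\le F_\theta(s)\le s+\varepsilon$, so $F_\theta$ is the identity. Every line with direction $q$ meets the axis $\delta=0$, and the claim follows. ⋄

**Claim 5.** *Suppose that $\varphi$ satisfies **D**, or that it satisfies **N** and $c\ne0$. Then $F_{(0,\eta)}$ is the identity for every $\eta$.*

Let $G(s)=F_{(0,\eta)}(s)-s$. Consider the games $\eta u_{N\setminus1}+x$, with $x$ additive, whose grand coalition has worth $c$. They have $\theta=(0,\eta)$ and realize every $y\in H$. Player $1$ is a dummy with $v(1)=c/n+y_1$. By **E** and (7),
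$$\varphi_1(v)=v(1)-\sum_{j\ne1}G(y_j).$$
Under **D** the sum always vanishes. Taking $y_2=\dots=y_n$ gives $G=0$.

Under **N** the sum vanishes whenever $\sum_{j\ne1}y_j=a$, where $a=c/n\ne0$. By (7), $G(0)=0$, so $G(a-s)=-G(s)$ for all $s$. For $\lambda=(-2)^m$ with $m\in\mathbb Z$, it follows that
$$G(\lambda a-s)=\lambda G(a-s/\lambda)=-\lambda G(s/\lambda)=-G(s).$$
Comparing this identity for $\lambda$ and $-2\lambda$ shows that $G$ has period $3\lambda a$. These periods are nonzero and arbitrarily small, so $G$ vanishes on a dense set. The nondecreasing function $F_{(0,\eta)}$ thus agrees with the identity on a dense set, and hence everywhere. ⋄

Claims 3–5 give $\varphi_j=\mathrm{Sh}_j$ for $j\ne1$, and efficiency gives the same for player $1$. This proves (i) and (ii). ∎

#### A.2.4 Proofs of the corollaries

*Corollary 1.* For (a), apply **I** to (3). This gives $g(c)=c/n$ and $A_{c,0}=\mathrm{id}$. A game with a dummy player has $\delta=0$.

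For (b), efficiency gives $g(c)=c/n$. Fix $(c,\delta,z)$. By (4), the inequality $\varphi_i(v)\ge v(i)$ bounds the additive function $A_{c,\delta}(s)-s$ from below on $\mathbb R$, so this function is zero. Conversely, in a superadditive game every marginal contribution of $i$ is at least $v(i)$, so $\mathrm{Sh}_i(v)\ge v(i)$. ∎

*Corollary 2.* The stated rules satisfy the axioms, by (F4) and because both $\mathrm{Sh}$ and $\mathrm{ED}$ are weakly monotonic.

For the converse in (a), Theorem 2(a) gives $\varphi_i=c/n+\alpha(c)y_i$ with $\alpha(c)\ge0$. Adding $te_N=tu_N$ leaves $y$ unchanged. So $t/n+(\alpha(c+t)-\alpha(c))y_i\ge0$ for every $y_i\in\mathbb R$, and $\alpha$ is constant.

For (b), weak monotonicity implies coalitional monotonicity. By **E** and (F1), it also implies **R**. So part (a) applies. Adding $u_{\{1\}}$ changes the payoff of player $2$ by $(1-\alpha)/n$, which must be nonnegative. ∎

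### A.3 Beyond rich domains: proof of Theorem 4

Let $U$ be the interior of $\mathbb V$.

**Claim 6.** *If $\varphi$ is continuous and satisfies **S**, **E**, and **R**, then $\varphi=\mathrm{ED}+\alpha(c,\delta)\,y$ on $U$, for some real function $\alpha$.*

Fix a nonempty slice $X$ of $U$. It is an open convex subset of $H\times\mathbb R^{\mathcal T}$ and is invariant under permutations of the players, which act orthogonally. By (F1), $\varphi_i=c/n+f_i(y_i,z^i)$ on $X$.

Each point $(y^0,z^0)\in X$ has a neighborhood in $X$ given by $|y_i-y_i^0|<r$ and $|z_T-z_T^0|<r$ for all $i$ and $T$. For each such $z$, Claim 1 gives a number $\alpha$ with
$$f_i(y_i^0+s,z^i)-f_i(y_i^0,z^i)=\alpha s\qquad(i\in N,\ |s|<r).$$
Changing one coordinate of $z$ at a time, as in the proof of Theorem 1, shows that $\alpha$ is constant on the neighborhood. Since $X$ is connected, $\alpha$ is constant on $X$.

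Put $h=\varphi-\mathrm{ED}-\alpha y$, a map from $X$ to $H$. Locally, $h_i$ depends only on $z^i$. The subsets of $X$ on which $z^i$ is fixed are convex, so this also holds globally. By **S**, $h_i=h_j$ at every point fixed by $(ij)$. It remains to show that $h=0$.

Choose nonempty compact, convex, permutation-invariant sets $X_k$ with $X_k\subseteq\operatorname{int}X_{k+1}$ and union $X$. For example, for large $k$, take the points of norm at most $k$ whose distance from the complement of $X$ is at least $1/k$. On $X$, define
$$\Phi(x)=\|x\|^2+\sum_ka_k\operatorname{dist}(x,X_k)^2,$$
with $a_k>0$ so large that the $k$th summand exceeds $k$ outside $X_{k+1}$. The sum is locally finite, and the squared distance to a closed convex set is convex and differentiable. So $\Phi$ is differentiable, strictly convex, and permutation-invariant, and its sublevel sets are compact.

Suppose $h\ne0$. Let $x^*=(y^*,z^*)$ minimize $\Phi$ on the closure in $X$ of $\{x:h(x)\ne0\}$. Put $V_i=\{(y,z):z^i=0\}$, and let $K$ be the set of players $i$ for whom $\nabla\Phi(x^*)$ is orthogonal to $V_i$.

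If $i\notin K$, some $\xi\in V_i$ satisfies $x^*+\xi\in X$ and $\Phi(x^*+\xi)<\Phi(x^*)$. Then $h$ vanishes near $x^*+\xi$, and so $h_i$ vanishes near $x^*$.

If $i,j\in K$, the gradient $\nabla\Phi(x^*)$ has zero $y$-part, and its $z$-part is supported on coalitions that contain both players. It is therefore fixed by $\tau=(ij)$, so
$$\nabla\Phi(\tau x^*)=\tau\nabla\Phi(x^*)=\nabla\Phi(x^*).$$
The gradient of a strictly convex function is injective. Hence $\tau x^*=x^*$.

Claim 2 now applies to $z\mapsto h(y^*,z)$ on a small box around $z^*$. Since $h$ does not depend on $y$, it vanishes near $x^*$. This contradicts the choice of $x^*$. ⋄

Let $L(v)=(c,\delta,y)$, and let $C$ be the closure of $L(\mathbb V)$ in $\mathbb R^2\times H$. We use two facts from Rockafellar (1970, Sections 6 and 8). First, because $L$ is linear and onto and $\mathbb V$ is convex with nonempty interior, $L(U)=\operatorname{int}C$. Second, an unbounded closed convex set contains a half-line, and a closed convex set that contains a half-line is mapped into itself by all translations in that direction.

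**Claim 7.** *Exactly one of the following holds.*

*(1) On every nonempty slice of $U$, the vector $y$ takes all values in $H$.*

*(2) The set $C\cap(J\times H)$ is bounded for every compact rectangle $J\subseteq\mathbb R^2$.*

The two cases exclude each other. If (2) fails, $C$ has a recession direction $(0,0,\xi)$ with $\xi\ne0$. Every permutation of $\xi$ gives another one. These permuted vectors sum to zero, so the convex cone they generate is a permutation-invariant subspace of $H$. Choose $i,j$ with $\xi_i\ne\xi_j$. The subspace contains $\xi-(ij)\xi$, a nonzero multiple of a difference of two unit vectors, so it equals $H$. Thus $C$, and with it $\operatorname{int}C=L(U)$, is invariant under translation by $H$. This is (1). ⋄

The Shapley value is unbounded on some slice of $\mathbb V$ in case (1), and bounded on every slice in case (2).

*Uniqueness in case (1).* Let $\varphi$ be continuous and satisfy **S**, **N**, **E**, **R**, and $\mathbf W_M$. Fix $v^0\in U$, and choose $\rho>0$ with $v^0+2te_M\in U$ for $|t|<\rho$. Let $v^1$ range over the slice of $U$ through $v^0$, and put $v=(v^0+v^1)/2$. Then $v+te_M\in U$ for $|t|<\rho$, while $s=y_M(v)$ takes every real value. By Claim 6 and $\mathbf W_M$,
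$$t\big[\alpha(c,\delta+\sigma t)(s+pt)-\alpha(c,\delta)s\big]\ge0\qquad\text{for all }s\in\mathbb R.$$
This forces $\alpha(c,\delta+\sigma t)=\alpha(c,\delta)$. So $\alpha(c,\cdot)$ is locally constant on an interval, and we may write $\alpha(c)$.

Let $c\ne0$ occur on $U$. By regularity, $cu_{\{1\}}\in\mathbb V$. By convexity, this game is a limit of games in $U$ with the same $c$. Continuity and **N** give $(1-\alpha(c))c/n=0$. Thus $\varphi=\mathrm{Sh}$ on $\{v\in U:v(N)\ne0\}$. This set is dense in $\mathbb V$, so $\varphi=\mathrm{Sh}$.

*Non-uniqueness in case (2).* Choose $v^0\in U$ with coordinates $c_0\ne0$, $\delta_0\ne0$, and $y^0\ne0$. Put $r=|\delta_0|$ and
$$\beta(v)=\max\{0,\ r-|c-c_0|-|\delta-\delta_0|\}.$$
By case (2), there is a constant $\Gamma$ such that $|y_M|\le\Gamma$ for all $M$ and all $v\in\mathbb V$ with $\beta(v)>0$. Define
$$\varphi(v)=\mathrm{Sh}(v)+\frac{2^{-n}}{r+\Gamma}\,\beta(v)\,y .$$
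This rule is continuous and differs from the Shapley value at $v^0$. It satisfies **S**, **E**, and **R**. It satisfies **N** because a null player forces $\delta=0$, and then $\beta=0$.

For **W**, let $M$ be proper and compare two games in $\mathbb V$ that differ by $te_M$, where $t>0$. Denote their data by $(\beta,y)$ and $(\beta',y')$. We claim that $|\beta'y'_M-\beta y_M|\le(r+\Gamma)t$. This is trivial if $\beta=\beta'=0$. Otherwise, say $\beta>0$. Then
$$|\beta'y'_M-\beta y_M|\le\beta'\,|y'_M-y_M|+|\beta'-\beta|\,|y_M|\le(r+\Gamma)t.$$
So the added term changes the payoff of $M$ by at most $2^{-n}t$, whereas $\mathrm{Sh}_M$ rises by $pt\ge2^{-n}t$. Hence **W** holds. ∎

### A.4 Counterexamples

**Example 1 (no monotonicity).** The rule $\varphi=\mathrm{Sh}+\delta y$ from Section 2.1 satisfies **S**, **E**, and **R**. It satisfies **D** because a dummy player forces $\delta=0$. It differs from the Shapley value at $u_N+u_{\{1\}}$.

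**Example 2 (two large coalitions exempted).** Let
$$\mu(v)=\min_{i\ne j}\big|d^v(N\setminus i)-d^v(N\setminus j)\big|,\qquad\varphi(v)=\mathrm{Sh}(v)+2^{-n-1}\mu(v)\,(1,-1,0,\dots,0).$$
This rule is efficient and differs from the Shapley value at $\sum_i i\,u_{N\setminus i}$.

If $i$ and $j$ are symmetric, then $d^v(N\setminus i)=d^v(N\setminus j)$. If $k$ is a dummy, then $d^v(N\setminus i)=0$ for all of the at least two players $i\ne k$. In both cases $\mu(v)=0$, so **S** and **D** hold.

By (F4), adding $te_M$ for a proper $M$ changes $\mu$ by at most $2t$ and raises $\mathrm{Sh}_M$ by at least $2^{-n}t$. So **W** holds.

A reallocation by at most $n-2$ players does not change $\mu$, and the transfer cancels within any coalition that contains both $1$ and $2$. Therefore $\mathbf R_M$ holds for every $M$ other than $N\setminus1$ and $N\setminus2$.

**Example 3 (Theorem 3 on superadditive games).** Let $n=3$, $\eta=d^v(\{2,3\})$, and $\nu(v)=\max\{0,-\delta-2\eta\}$. On superadditive games, define
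$$\varphi(v)=\mathrm{Sh}(v)+\tfrac1{18}\,\nu(v)\,(-2,1,1).$$
If player $1$ is symmetric to another player, superadditivity gives $\delta+2\eta\ge0$. If there is a dummy, then $\delta=0$ and $\eta\ge0$. So the rule satisfies **S** and **D**, as well as **E**. It satisfies $\mathbf R_{\{1,2\}}$ and $\mathbf R_{\{1,3\}}$ by (F1). It satisfies **W** because, for proper $M$, adding $te_M$ changes $\nu$ by at most $3t$ and raises $\mathrm{Sh}_M$ by $t/3$. Yet it differs from the Shapley value at the superadditive game $u_{\{1,2\}}+u_{\{1,3\}}-u_N$.

**Independence in Theorem 2(c).** The vector of marginal contributions along a fixed order of the players violates only **S**. The equal division value violates only **I**. Example 1 violates only $\mathbf B_M$, and Example 2 violates only **R**.
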